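\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\ord}{ord}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Disjunctive Sum of Squares Beyond Positive Definite Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The disjunctive Positivstellensatz of Ahmadi, Dash, Hua, and Stellato certifies every positive definite form by several sum of squares identities whose degree is that of the form. We strengthen it to a necessary and sufficient criterion that allows zeros. One explicit family of quadratic disjunctions certifies exactly the forms that have a local Gram representation at each point. As a result, a hierarchy with semidefinite constraints of fixed size converges in finitely many steps for almost every form. We then answer the open problem of the same authors. Whenever nonnegative forms and sums of squares differ, there is a nonnegative form with a single real projective zero that no amount of case splitting can certify, in any degree. Finally, we lower the bound on the number of identities for a form with condition number $\kappa$ from $O(\kappa^n)$ to $O(\kappa^\theta)$, where $\theta$ tends to zero as the degree grows in any fixed dimension. We show that this requires disjunctions adapted to the form, and that some positive power of $\kappa$ is unavoidable.
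\end{abstract}

\section{Introduction}

A real polynomial is \emph{nonnegative} if it takes no negative value on $\R^n$. The simplest certificate of this property is a decomposition as a \emph{sum of squares} (sos) of polynomials, which can be found by semidefinite programming~\cite{Lasserre,Parrilo}. For forms in $n$ variables of even degree $d$, Hilbert~\cite{Hilbert88} proved that this certificate is always available precisely when $n\le2$, $d=2$, or $(n,d)=(3,4)$. We call these \emph{Hilbert's cases}. In the other cases, the classical remedy is an identity of higher degree; see~\cite{LPR} for degree bounds in Artin's theorem and~\cite{Optimal} for recently announced sharp bounds in the theorems of Putinar and Schm\"udgen.

Ahmadi, Dash, Hua, and Stellato~\cite{ADHS} proposed to raise the number of identities instead. They cover $\R^n$ by subregions and give one sos identity for each. Their main result~\cite[Theorem~1]{ADHS} is an explicit family of coverings, indexed by $m$, such that every positive definite form $p$ of degree $d$ is certified at some level by identities of degree $d$. For fixed $n$ and $d$, their bound on the number of subregions is $O(\kappa(p)^n)$, where $\kappa(p)=p_{\max}/p_{\min}$ is the ratio of the extreme values of $p$ on the unit sphere $\Sph$. They also obtain lower bounds on $p_{\min}$ with error $O(1/m)$~\cite[Theorems~6 and~7]{ADHS}. Related piecewise certificates for positive definite matrix polynomials appear in~\cite{Quarez}.

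Positive definiteness is a real restriction, since the form $p-p_{\min}\|x\|^d$, whose certificate would give the exact minimum, always has a zero. The paper~\cite{ADHS} closes by asking whether some nonnegative form has no disjunctive proof, either in its own degree or in any degree. It also asks whether coverings adapted to the form can be smaller than universal ones. This leads to the question we study: \emph{which nonnegative forms have a disjunctive proof in their own degree, and how many identities does such a proof need?}

The Motzkin form illustrates our answer to the first part. It can be written as
\begin{equation}\label{eq:motzkin}
x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2x_3^2+x_3^6
=(x_1^4+x_1^2x_2^2-3x_1^2x_3^2)\cdot x_2^2+1\cdot(x_3^3)^2 .
\end{equation}
Both weights on the right are positive at the degenerate zero $(1,0,0)$, so \eqref{eq:motzkin} explains nonnegativity near that point. We show that local identities of this kind, with a matrix of weights, are exactly what a fixed family of small spherical caps requires.

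\subsection{Organization and Main Contributions}

Section~\ref{sec:def} recalls the framework of~\cite{ADHS} and introduces the classes of disjunctions that we use.

In Section~\ref{sec:psatz}, we prove our main result, Theorem~\ref{thm:main}. It replaces positive definiteness in~\cite[Theorem~1]{ADHS} by a weaker condition that is also necessary, and it keeps the degree $d$ and the single quadratic form per subregion. We deduce a local--global principle and generic finite convergence. These are degree-preserving counterparts of results of Scheiderer~\cite{Scheiderer03}, Marshall~\cite{Marshall}, and Nie~\cite{Nie}, where the degree of the certificate is allowed to grow.

In Section~\ref{sec:no}, we answer both variants of the open problem of~\cite{ADHS}, for all $n$ and $d$. Once circular proofs are excluded, every nonnegative form has a disjunctive proof only in Hilbert's cases (Theorem~\ref{thm:no}).

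In Section~\ref{sec:count}, we count subregions. With case splits adapted to $p$, we need $O(\kappa(p)^\theta)$ of them, where $\theta\le(n-1)/2$ always, $\theta\le4/(d+2)$ for ternary forms, and $\theta\to0$ as $d\to\infty$ for each $n$. Outside Hilbert's cases the exponent cannot be less than $1/(8d^2)$, and for coverings fixed in advance with one form per subregion it cannot be less than $1/6$ (Theorems~\ref{thm:count} and~\ref{thm:fixed}). Section~\ref{sec:end} lists some remaining questions.

\section{Strict, Branching, and Noncircular Disjunctions}\label{sec:def}

Throughout, $d\ge2$ is even and $H_{n,d}$ is the space of real forms of degree $d$ in $n$ variables. We write $\|x\|$ for the Euclidean norm and $\|g\|_1$ for the sum of the absolute values of the coefficients of $g$. Constants in $O(\cdot)$ depend only on $n$ and $d$. We use two standard facts. The cone of sos polynomials of bounded degree is closed. A form with a positive definite Gram matrix, such as $\|x\|^d$, lies in the interior of the cone of sos forms of its degree.

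For a finite set $S$ of polynomials, consider the convex cone
\[
K_D(S)=\Big\{\sigma_0+\sum_{q\in S}\sigma_qq\ :\ \sigma_0,\sigma_q\text{ are sos},\ \deg\sigma_0\le D,\ \deg(\sigma_qq)\le D\Big\}.
\]

\begin{definition}[\cite{ADHS}]\label{def:disj}
An \emph{algebraic disjunction} is a finite list $\D$ of finite sets $S$ of polynomials, called its \emph{subsets}, such that the \emph{subregions} $\{x: q(x)\ge0\text{ for all }q\in S\}$ cover $\R^n$. A polynomial $p$ has a \emph{degree-$D$ proof with respect to $\D$} if $p\in K_D(S)$ for every $S\in\D$.
\end{definition}

If $p$ is nonnegative, then $\{\{p\}\}$ is an algebraic disjunction and $p=1\cdot p$ is a proof. This proof is circular, because the covering property is the statement to be proved. Questions about the existence or size of proofs therefore need a restriction on $\D$. The following two operations preserve the covering property for evident reasons:
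\begin{itemize}
\item \emph{splitting} replaces a subset $S$ by $S\cup\{h\}$ and $S\cup\{-h\}$, for any polynomial $h$;
\item \emph{multiplying} adjoins to a subset the product of two of its members.
\end{itemize}
The result of finitely many such operations is called a \emph{refinement}.

\begin{definition}\label{def:classes}
An algebraic disjunction is
\begin{itemize}
\item \emph{strict} if every $z\in\Sph$ has a subset $S$ with $q(z)>0$ for all $q\in S$;
\item \emph{branching} if it is a refinement of $\{\{1\}\}$;
\item \emph{noncircular} (for degree $d$) if it is a refinement of an algebraic disjunction whose polynomials all have degree less than $d$.
\end{itemize}
\end{definition}

Branching disjunctions are noncircular, and they include the sign disjunctions of~\cite[Section~2]{ADHS}. The splitting polynomials need not be homogeneous and may have any degree. In particular, one may split on $p$ itself.

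We now fix our family. For $a\in\Sph$ and an integer $m\ge1$, the quadratic form
\[
c_{a,m}(x)=(a^Tx)^2-m^2\big(\|x\|^2-(a^Tx)^2\big)
\]
defines a pair of caps around $\pm a$. Let $J=nm$. Consider the vectors $v\in[-1,1]^n$ with one coordinate equal to $1$ and all others odd multiples of $1/(2J)$. Let $\D^m$ consist of the singletons $\{c_{a,m}\}$ with $a=v/\|v\|$. Suppose, say, that $v_1=1$. We have $\|x\|^2-(a^Tx)^2\le\|x-x_1v\|^2$ and $(m^2+1)(n-1)/(4J^2)\le1/2$, so
\begin{equation}\label{eq:box}
c_{a,m}(x)\ \ge\ \frac{x_1^2}{2}+(m^2+1)\sum_{i=2}^n\Big(\frac{x_1^2}{4J^2}-(x_i-v_ix_1)^2\Big)\qquad\text{for all }x\in\R^n.
\end{equation}
If $x\neq0$ and $|x_1|=\max_i|x_i|$, some $v$ makes every summand nonnegative. Hence $\D^m$ is a strict disjunction with $O(m^{n-1})$ subsets.

\begin{remark}\label{rem:caps}
This is the quadratic construction of~\cite[Section~3.2]{ADHS} for a particular net. Each cap form of higher degree used there is $c_{a,m}$ times an sos form. Indeed, it is a positive multiple of $\sum_{j=1}^kX^{k-j}((X/m^2)^j-Y^j)$ with $X=(a^Tx)^2$ and $Y=\|x\|^2-X$. So nothing is lost by using quadratic forms.
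\end{remark}

\section{An Exact Disjunctive Positivstellensatz}\label{sec:psatz}

The next definition formalizes identities such as \eqref{eq:motzkin}.

\begin{definition}\label{def:gram}
A \emph{local Gram representation} of $p\in H_{n,d}$ at $z\in\Sph$ is an identity
\begin{equation}\label{eq:gram}
p=\sum_{i,j=1}^sA_{ij}\,g_ig_j,
\end{equation}
where $g_i\in H_{n,e_i}$ with $0\le e_i\le d/2$, where $A_{ij}=A_{ji}\in H_{n,d-e_i-e_j}$, and where the matrix $A(z)$ is positive definite.
\end{definition}

\begin{theorem}[Exact Disjunctive Positivstellensatz]\label{thm:main}
For $p\in H_{n,d}$, the following are equivalent:
\begin{enumerate}
\item[(a)] $p$ has a local Gram representation at every point of $\Sph$;
\item[(b)] $p$ has a degree-$d$ proof with respect to $\D^m$ for all sufficiently large $m$;
\item[(c)] $p$ has a degree-$d$ proof with respect to some strict disjunction.
\end{enumerate}
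\end{theorem}

If $p(z)>0$, then $g_1=1$ and $A_{11}=p$ give a local Gram representation at $z$. For a nonnegative form, condition (a) thus concerns only the zeros, and~\cite[Theorem~1]{ADHS} is the case in which there are none. The implication from (c) to (b) says that the family $\D^m$ is universal. It proves in degree $d$ whatever any strict disjunction can, even one designed for $p$.

Section~\ref{sec:local} turns a local Gram representation into an identity on a cap, and Section~\ref{sec:global} completes the proof. Sections~\ref{sec:finite} and~\ref{sec:branch} give applications.

\subsection{A Local Positivstellensatz That Allows Zeros}\label{sec:local}

For $a\in\Sph$, choose an orthogonal matrix $U$ with first column $a$. For a form $g$, put $g^a(y)=g(U(1,y))$ with $y\in\R^{n-1}$. Then $c_{a,m}^a=1-m^2\|y\|^2$. Let
\[
Q_m=K_d(\{1-m^2\|y\|^2\})\subset\R[y].
\]
By homogenization, a form $p\in H_{n,d}$ with $p^a\in Q_m$ lies in $K_d(\{c_{a,m}\})$. Likewise, a local Gram representation at $z$ amounts to an identity \eqref{eq:gram} for $p^z$ with $\deg g_i\le e_i$, $\deg A_{ij}\le d-e_i-e_j$, and $A(0)\succ0$. The following result extends the local identities of~\cite[Section~3.1]{ADHS}, which require $p(z)>0$.

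\begin{theorem}\label{thm:local}
If $p\in H_{n,d}$ has a local Gram representation at $z$, then there are a neighborhood $W$ of $z$ in $\Sph$ and a number $m_0$ such that $p\in K_d(\{c_{a,m}\})$ for all $a\in W$ and $m\ge m_0$.
\end{theorem}

The proof rests on a lemma that absorbs cross terms without raising the degree.

\begin{lemma}\label{lem:cross}
Let $g,g'\in\R[y]$ satisfy $\deg g\le e\le d/2$ and $\deg g'\le e'\le d/2$, and let $y^\gamma$ be a monomial with $|\gamma|\le d-e-e'$. Then
\[
m^{-|\gamma|}(g^2+g'^2)\pm2y^\gamma gg'\in Q_m .
\]
\end{lemma}

\begin{proof}
Put $u=my$. If $\deg h<d/2$, then
\[
h^2-(u_ih)^2=(1-\|u\|^2)h^2+\sum_{l\ne i}(u_lh)^2\in Q_m .
\]
Write $\gamma=\alpha+\beta$ with $|\alpha|\le d/2-e$ and $|\beta|\le d/2-e'$. By telescoping, $g^2-(u^\alpha g)^2$ and $g'^2-(u^\beta g')^2$ lie in $Q_m$. Add $(u^\alpha g\pm u^\beta g')^2$ to their sum and divide by $m^{|\gamma|}$.
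\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Choose $W$ and $\lambda>0$ such that $A(a)\succeq\lambda I$ for $a\in W$. Since the orthogonal group is compact, there is a $B$ with $\sum_j\|A_{ij}^a\|_1\le B$ for all $i$ and $a$. Fix $a\in W$, let $g=(g_1^a,\dots,g_s^a)^T$, and let $A_{ij,\gamma}$ be the coefficients of $A_{ij}^a$. Then
\[
p^a=g^TA(a)g+\sum_{i,j}\sum_{\gamma\ne0}A_{ij,\gamma}\,y^\gamma g_i^ag_j^a .
\]
By Lemma~\ref{lem:cross}, each term of the last sum lies in $Q_m$ once we add $|A_{ij,\gamma}|\big((g_i^a)^2+(g_j^a)^2\big)/(2m)$ to it. Hence
\[
p^a-g^T\big(A(a)-(B/m)I\big)g\in Q_m .
\]
For $m\ge B/\lambda$ the subtracted polynomial is sos, so $p^a\in Q_m$.
\end{proof}

\subsection{From Local Representations to Global Proofs and Back}\label{sec:global}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a). Finitely many of the neighborhoods from Theorem~\ref{thm:local} cover $\Sph$. If $m$ exceeds the corresponding values of $m_0$, then $p\in K_d(\{c_{a,m}\})$ for every $a\in\Sph$. This gives (b). Since $\D^m$ is strict, (b) implies (c).

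Assume (c) and fix $z\in\Sph$. Choose a subset $S$ whose members are all positive at $z$. Expanding the sums of squares gives $p=\sum_iq_ig_i^2$, where $q_i\in S\cup\{1\}$, $\deg g_i\le e_i\le d/2$, and $\deg q_i\le d-2e_i$. Let $\ell=z^Tx$. As $p$ is homogeneous,
\[
p(x)=\ell^dp(x/\ell)=\sum_i\big(\ell^{d-2e_i}q_i(x/\ell)\big)\big(\ell^{e_i}g_i(x/\ell)\big)^2 .
\]
The expressions in parentheses are forms of degrees $d-2e_i$ and $e_i$, and the first takes the value $q_i(z)>0$ at $z$. This is a local Gram representation with a diagonal matrix.
\end{proof}

\subsection{A Local--Global Principle and Finite Convergence}\label{sec:finite}

We give two sufficient conditions for (a). Let $\mm$ be the maximal ideal of the power series ring $\R[[y]]$. The \emph{initial form} of $p\neq0$ at $z$ is the nonzero homogeneous component of $p^z$ of lowest degree.

\begin{theorem}\label{thm:criteria}
Let $p\in H_{n,d}$ be nonnegative. Suppose that at each zero $z\in\Sph$ of $p$ one of the following holds:
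\begin{enumerate}
\item[(i)] the initial form has a positive definite Gram matrix, as is the case when $\nabla^2p^z(0)\succ0$;
\item[(ii)] $p^z=\varphi_1^2+\dots+\varphi_t^2$ in $\R[[y]]$, and the ideal $I=(\varphi_1,\dots,\varphi_t)$ contains $\mm^{d/2}$.
\end{enumerate}
Then $p$ has a degree-$d$ proof with respect to $\D^m$ for all sufficiently large $m$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to find a local Gram representation at each zero $z$.

(i) Let the initial form have degree $2j$, and let the $g_i$ be the monomials in $y$ of degree $j$. Every monomial of degree greater than $2j$ is a nonconstant monomial times a product of two of the $g_i$. So $p^z=g^TA(y)g$, where $A(0)$ is the given Gram matrix and $\deg A\le d-2j$.

(ii) Let $k=d/2$, and let $T_j$ denote truncation to the terms of degree at most $j$. Since $\mm^k\subseteq I$, both $T_{k-1}$ and $T_k$ map $I$ into $I$. Define the vector spaces
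\[
V=T_kI,\qquad V'=T_{k-1}I\subseteq V,\qquad Z=\sum_ly_lV'\subseteq V,
\]
and let $VZ$ be the span of the products of an element of $V$ and an element of $Z$. From $T_k(y_l\psi)=y_lT_{k-1}\psi$ we get $T_k(\mm I)\subseteq Z$. Put $g_i=T_k\varphi_i$ for $i\le t$. Writing an element of $V$ as $\sum_i\psi_i\varphi_i$ and applying $T_k$ shows that
\begin{equation}\label{eq:span}
V=\operatorname{span}(g_1,\dots,g_t)+Z .
\end{equation}
Since $\varphi_i-g_i\in\mm^{k+1}$, we have
\[
p^z=T_dp^z=\sum_{i\le t}g_i^2+2\sum_{i\le t}T_d\big(g_i(\varphi_i-g_i)\big).
\]
Each monomial of $\varphi_i-g_i$ can be written as $y^\alpha y^\beta$ with $|\alpha|=k$ and $\beta\ne0$, and then $T_d(y^\alpha y^\beta g_i)=y^\alpha T_k(y^\beta g_i)\in VZ$. Thus $p^z-\sum_{i\le t}g_i^2\in VZ$.

Let $g_{t+1},\dots,g_s$ be a basis of $V$ that contains a basis of $V'$. By \eqref{eq:span}, for $j>t$ there is $\tilde g_j\in\operatorname{span}(g_1,\dots,g_t)$ with $g_j-\tilde g_j\in Z$, and so $g_j^2-\tilde g_j^2\in VZ$. Therefore, for every $\delta$,
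\[
p^z\in\Big(\sum_{i\le t}g_i^2-\delta\sum_{j>t}\tilde g_j^2+\delta\sum_{j>t}g_j^2\Big)+VZ .
\]
For small $\delta>0$, the expression in parentheses is $g^TA_0g$ with a constant matrix $A_0\succ0$. The space $VZ$ is spanned by products $y_lg_ig_j$ in which $g_j$ belongs to the basis of $V'$. We obtain a local Gram representation with $A(0)=A_0$, taking $e_j=k-1$ on the basis of $V'$ and $e_j=k$ otherwise.
\end{proof}

The hierarchy of~\cite[Section~3.3]{ADHS}, applied to $\D^m$, computes the lower bounds
\[
p^{(m)}=\sup\big\{t:\ p-t\|x\|^d\text{ has a degree-$d$ proof with respect to }\D^m\big\}\le p_{\min}.
\]
The size of its semidefinite constraints does not depend on $m$.

\begin{corollary}\label{cor:finite}
If the restriction of $p\in H_{n,d}$ to $\Sph$ has a nonsingular Hessian at each global minimizer, then $p^{(m)}=p_{\min}$ for all sufficiently large $m$. This holds for all $p$ outside a set of measure zero.
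\end{corollary}

\begin{proof}
The form $p-p_{\min}\|x\|^d$ satisfies condition (i) of Theorem~\ref{thm:criteria} at each zero. For the second claim, the tangential gradient of $p$ at any $z\in\Sph$ is a surjective linear function of $p$, as the forms $(z^Tx)^{d-1}w^Tx$ with $w\perp z$ show. By the parametric transversality theorem, almost every $p$ restricts to a Morse function on $\Sph$.
\end{proof}

\begin{remark}
The hierarchy is also exact for the Motzkin form. Identity \eqref{eq:motzkin} and its mirror image handle the zeros $(1,0,0)$ and $(0,1,0)$. At the other projective zeros $(\pm1,\pm1,1)$, the Hessian in $(x_1,x_2)$ has diagonal entries $8$ and off-diagonal entries $\pm4$, so it is positive definite.
\end{remark}

\subsection{Further Zeros Handled by Branching}\label{sec:branch}

A local Gram representation makes $p^z$ a sum of squares of power series, by a Cholesky factorization of $A(y)$. It therefore forces the initial form to be sos. Branching disjunctions are not subject to this restriction.

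\begin{theorem}\label{thm:ordinary}
If $p\in H_{n,d}$ is nonnegative and its initial form at every zero on $\Sph$ is positive definite, then $p$ has a degree-$d$ proof with respect to a branching disjunction that splits only on linear forms.
\end{theorem}

We first show that branching can simulate the caps. We use this again in Section~\ref{sec:count}.

\begin{lemma}\label{lem:tree}
There is a branching disjunction $\B^m$, built by $O(m^{n-1})$ operations and splitting only on linear forms, such that each $S\in\B^m$ satisfies $c_{a,m}\in K_2(S)$ for some $a\in\Sph$. Consequently, $K_d(\{c_{a,m}\})\subseteq K_d(S)$.
\end{lemma}

\begin{proof}
Split on $x_1,\dots,x_n$. In each resulting subset, denote the chosen forms by $\xi_i=\pm x_i$. Next compare the running maximum with $\xi_2,\dots,\xi_n$ in turn, by splitting on their differences. In each subset this singles out an index, say $1$, such that every $\xi_1-\xi_i$ is a sum of fewer than $n$ members.

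For $i=2,\dots,n$ in turn, split on $J\xi_i-j\xi_1$ for $j=1,\dots,J-1$, passing to the next $j$ only in the branch with the positive sign. This produces $J$ branches for each $i$. In each of them there is a $j\in\{0,\dots,J-1\}$ such that $J\xi_i-j\xi_1$ and $(j+1)\xi_1-J\xi_i$ are nonnegative combinations of fewer than $n$ members. Their product is
\[
\frac{x_1^2}{4}-J^2(x_i-v_ix_1)^2,\qquad v_i=\pm\frac{2j+1}{2J}.
\]
After $O(1)$ multiplications in each of the $O(J^{n-1})$ final subsets $S$, these $n-1$ products lie in $K_2(S)$. Since nonnegative quadratic forms are sos, \eqref{eq:box} gives $c_{a,m}\in K_2(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordinary}]
The zeros on $\Sph$ are isolated, so there are finitely many. Let $z$ be one of them, with initial form $f$ of degree $2j$. Choose $\varepsilon>0$ such that $\psi_z=f-\varepsilon\|y\|^{2j}$ is positive definite. View the $y_i$ as linear forms in $x$ through $U^Tx=(z^Tx,y)$, and write
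\[
p=p_z+(z^Tx)^{d-2j}\psi_z .
\]
The initial form of $p_z$ at $z$ is $\varepsilon\|y\|^{2j}$, so $p_z$ has a local Gram representation at $z$ by the proof of Theorem~\ref{thm:criteria}(i). By Theorem~\ref{thm:local} and compactness, for large $m$ every cone $K_d(\{c_{a,m}\})$ contains $p$ or one of the forms $p_z$. By the same argument in the variables $y$ and Lemma~\ref{lem:tree}, each $\psi_z$ has a degree-$2j$ proof with respect to a branching disjunction $\B_z$ with linear splits. Starting from $\B^m$, carry out in every subset the operations defining each $\B_z$, one zero after another. For each final subset $S$, the cone $K_d(S)$ contains all the forms $(z^Tx)^{d-2j}\psi_z$, as well as $p$ or some $p_z$. Hence it contains $p$.
\end{proof}

\section{Nonnegative Forms with No Disjunctive Proof}\label{sec:no}

We now show that some condition on the zeros is needed, even if we allow arbitrary case splits and identities of arbitrary degree.

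\begin{theorem}\label{thm:no}
Suppose that $(n,d)$ is not one of Hilbert's cases. Then there is a nonnegative form $p\in H_{n,d}$, with exactly one real projective zero, that has no proof of any degree with respect to any noncircular disjunction.
\end{theorem}

In Hilbert's cases the disjunction $\{\{1\}\}$ suffices, so the range of $(n,d)$ is exact. By Remark~\ref{rem:caps}, the theorem rules out the cap disjunctions of~\cite{ADHS} along with its sign and simplicial disjunctions. By Theorem~\ref{thm:main}, it also rules out degree-$d$ proofs with respect to all strict disjunctions.

Our form will vanish along a curve to a higher order than any product of forms of lower degree can, unless that product vanishes identically on the curve. This lets us declare $p$ negative without violating any rule of signs. Restriction to a cubic curve was used by Stengle~\cite{Stengle} to find a form with no sos odd power. Baldi et al.~\cite[Theorem~1.5]{Stubborn} proved that, in the degrees we need, forms nonnegative on an elliptic normal curve extend to nonnegative forms. We give a direct proof of the case we use, which also controls the zero set. Totally ordered rings that violate laws of the real field go back to Henriksen and Isbell~\cite{HI}; see also~\cite{Madden}. What we add is the choice of a torsion point that produces such an ordering in every case outside Hilbert's.

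\subsection{A Form Attached to a Torsion Point}\label{sec:curve}

Put $(\nu,e)=(3,3)$ if $d\ge6$, and $(\nu,e)=(4,2)$ if $d=4$. Then $\nu\le n$ and $2e\le d$. Let $\mu=\nu d$.

Let $E$ be the elliptic curve $v^2=u^3+u$, with origin $O$. Its group of real points is a circle, so it contains a point $P$ of order exactly $\mu$. Embed $E$ in $\mathbb{P}^{\nu-1}$ over $\R$ by the linear system $|\nu O|$. We use the following classical facts~\cite[Chapter~IV]{Hartshorne}.
\begin{itemize}
\item The image is a smooth complete intersection of $\nu-2$ real forms $G_i$ of degree $e$, that is, a plane cubic or an intersection of two quadrics.
\item For $j\ge1$, the forms of degree $j$ restrict onto the space of sections of $\mathcal{O}_E(j)$, which has dimension $\nu j$.
\item A nonzero section has $\nu j$ complex zeros, counted with multiplicity. A list of $\nu j$ points arises in this way if and only if its sum in the group is $O$.
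\end{itemize}

Choose a real linear form $\ell$ with $\ell(P)\ne0$, and regard $P$ as a point of the hyperplane $\{\ell=1\}\subset\R^\nu$. Near $P$, this hyperplane has real analytic coordinates $(s,w)$ centered at $P$, with $w_i=G_i$. Let $\gamma(s)$ be the point with coordinates $(s,0)$, padded with zeros to a vector in $\R^n$. For a polynomial $g$, let $\ord g$ be the order of vanishing of $g(\gamma(s))$ at $s=0$. It is $\infty$ if this function is identically zero.

\begin{lemma}\label{lem:form}
\begin{enumerate}
\item[(i)] Let $g\in H_{n,j}$ have finite order. Then $\ord g\le\nu j-1$ if $0<j<d$, and $\ord g\le\mu$ if $j=d$.
\item[(ii)] There is a nonnegative form $p\in H_{n,d}$ with $\ord p=\mu$ whose only real projective zero is $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We always have $\ord g\le\nu j$. Equality forces $\nu jP=O$, which means that $d$ divides $j$.

(ii) We may assume $n=\nu$, since we can add $x_{\nu+1}^d+\dots+x_n^d$ at the end. As $\mu P=O$ and $P$ is real, there is a real form $F$ of degree $d$ that vanishes on $E$ only at $P$, with order $\mu$. The set $E(\R)\setminus\{P\}$ is connected, so we may assume that $F$ is positive on it. Near $P$,
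\[
F=a(s)+\sum_ib_i(s)w_i+O(\|w\|^2),\qquad a(s)=a_0s^\mu+\cdots,\quad a_0>0 .
\]
By (i), the map that sends a section of $\mathcal{O}_E(d-e)$ to its expansion along $\gamma$ modulo $s^{\nu(d-e)}$ is injective. Both spaces have dimension $\nu(d-e)$, so the map is onto. Choose real forms $B_i$ of degree $d-e$ with $B_i(\gamma(s))\equiv b_i(s)$ modulo $s^{\nu(d-e)}$, and replace $F$ by $F-\sum_iB_iG_i$. This does not change $F$ on $E$, and each $b_i$ now vanishes to order at least $\nu(d-e)\ge\mu/2$. Hence, for some constants $C$ and $C'$, on an open neighborhood $W$ of $P$ we have
\[
F\ \ge\ \frac{a_0}{2}s^\mu-C|s|^{\mu/2}\|w\|-C\|w\|^2\ \ge\ \frac{a_0}{4}s^\mu-C'\|w\|^2 .
\]
Let $p=F+\lambda\|x\|^{d-2e}\sum_iG_i^2$. For large $\lambda$, this form is positive on $W\setminus\{P\}$. The complement of $W$ in real projective space is compact, and on it $F$ is positive wherever $\sum_iG_i^2$ vanishes. So $p$ is positive there too when $\lambda$ is large.
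\end{proof}

\subsection{A Consistent Choice of Signs}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Take $p$ from Lemma~\ref{lem:form}. We construct a set $T$ of polynomials that omits $p$ but contains all the cones $K_D(S)$ for some subset $S$ of the given disjunction.

\emph{Signs of forms.} Let $g$ be a form of degree at most $d$. If $\ord g=\infty$, put $\chi(g)=0$. If $\ord g<\mu$, let $\chi(g)\in\{\pm1\}$ be the sign of the first nonzero Taylor coefficient of $g(\gamma(s))$. If $\ord g=\mu$, let $\chi(g)$ be the \emph{opposite} of that sign. In particular, $\chi(p)=-1$. Two rules hold.
\begin{enumerate}
\item[(1)] If $g$ and $h$ have the same degree and $\chi(g),\chi(h)\ge0$, then $\chi(g+h)=\max\{\chi(g),\chi(h)\}$. Indeed, if the orders differ, the form of lower order determines $\chi(g+h)$. If they are equal and finite, the first Taylor coefficients have the same sign and do not cancel.
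\item[(2)] If $\deg g+\deg h\le d$, then $\chi(gh)=\chi(g)\chi(h)$. This is clear if a factor is constant or has infinite order. Otherwise Lemma~\ref{lem:form}(i) gives $\ord(gh)\le\mu-2$, so none of the three signs has been reversed.
\end{enumerate}

\emph{Signs of polynomials.} For a polynomial $g$ with homogeneous components $g_j$, let $\iota(g)$ be the least $j\le d$ with $\ord g_j<\infty$, and put $\chi(g)=\chi(g_{\iota(g)})$. If there is no such $j$, put $\iota(g)=\infty$ and $\chi(g)=0$. Define
\[
T=\{g\in\R[x]:\chi(g)\ge0\}.
\]
Since $\chi(-g)=-\chi(g)$, the set $T$ contains $g$ or $-g$ for every $g$. Rule (1), applied to the components of degree $\min\{\iota(g),\iota(h)\}$, shows that $T$ is closed under addition.

For products, let $i=\iota(g)$ and $j=\iota(h)$. Every component of $gh$ whose degree is at most $d$ and less than $i+j$ vanishes along $\gamma$. So $\chi(gh)=0$ if $i+j>d$. If $i+j\le d$, the component of degree $i+j$ agrees with $g_ih_j$ along $\gamma$, and rule (2) gives $\chi(gh)=\chi(g)\chi(h)$. Thus $T$ is closed under multiplication and contains all squares. It follows that $S\subseteq T$ implies $K_D(S)\subseteq T$ for every $D$.

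\emph{A subset contained in $T$.} Let $\D$ refine an algebraic disjunction $\D_0$ whose polynomials have degree less than $d$. For each of these finitely many polynomials,
\[
q(t\gamma(s))=\sum_{j<d}t^jq_j(\gamma(s)),
\]
and no component $q_j$ has order $\mu$. Choose first $s>0$ small and then $t>0$ small. Then every such $q$ has sign $\chi(q)$ at the point $t\gamma(s)$. This point lies in a subregion of $\D_0$, and the corresponding subset is contained in $T$. Splitting and multiplying both preserve the existence of a subset contained in $T$. So some $S\in\D$ is contained in $T$. As $p\notin T$, we have $p\notin K_D(S)$ for every $D$.
\end{proof}

\section{The Number of Subregions}\label{sec:count}

We return to positive definite forms. For $\kappa\ge1$, let $N_{n,d}(\kappa)$ be the least $N$ such that every positive definite $p\in H_{n,d}$ with $\kappa(p)\le\kappa$ has a degree-$d$ proof with respect to a branching disjunction with at most $N$ subsets. The disjunction may depend on $p$.

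\begin{theorem}\label{thm:count}
\begin{enumerate}
\item[(i)] We have $N_{n,d}(\kappa)=O(\kappa^{\theta(n,d)})$ for exponents that satisfy
\[
\theta(n,d)\le\frac{n-1}{2},\qquad\theta(3,d)\le\frac{4}{d+2},\qquad\lim_{d\to\infty}\theta(n,d)=0\ \text{ for every }n .
\]
The same bound holds for the number of distinct polynomials in the disjunction.
\item[(ii)] Outside Hilbert's cases, $N_{n,d}(\kappa)\ge c\,\kappa^{1/(8d^2)}$ for some $c=c(n,d)>0$. This remains true if all noncircular disjunctions are allowed.
\end{enumerate}
\end{theorem}

We prove the two parts in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:fixed} shows that the decay of the exponent in (i) is impossible for disjunctions chosen in advance.

\subsection{Splitting on a Taylor Polynomial}\label{sec:upper}

On each cap we bound $p$ from below by means of a positive definite form $h$ of lower degree $r$, and we split on $h$. The branch containing $h$ gives the identity we want. The branch containing $-h$ has no nonzero points, and the gap between $r$ and $d$ leaves room to certify this.

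For even integers $2\le r\le D$, say that $r$ is \emph{refutable in degree $D$} if the following holds for every positive definite $h\in H_{n,r}$. The set $\{-h\}$ can be refined, by a number of operations bounded independently of $h$, into subsets $S$ that all satisfy $-\|x\|^D\in K_D(S)$. This property persists when $D$ increases.

\begin{lemma}\label{lem:refute}
For every $n$, each even $r\ge2$ is refutable in some degree $D(n,r)$. One can take $D(n,2)=2$ and $D(3,r)=\max\{r,2r-4\}$.
\end{lemma}

\begin{proof}
We use two known results about a nonnegative form $h_0$ of degree $r$. First, there is a nonzero polynomial $q$, of degree bounded in terms of $n$ and $r$, such that $q^2h_0$ is sos~\cite{LPR}. Taking components of top degree, we may assume that $q$ is a form. Second, if $n=3$ and $r\ge6$, there is a nonzero nonnegative form $s$ of degree $r-4$ such that $sh_0$ is sos~\cite{Hilbert93}.

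Let $h$ be positive definite, and choose $\varepsilon>0$ such that $h_0=h-\varepsilon\|x\|^r$ is positive definite. Suppose that $sh_0=\sigma$, where $s\neq0$ is a nonnegative form and $\sigma$ is an sos form of degree $D'$. Since $\varepsilon\|x\|^r$ is interior to the sos cone, $h-h_0\circ U$ is sos for all $U$ in a neighborhood $\mathcal U$ of the identity in $GL_n(\R)$.

Let $g^2$ be a nonzero square in a decomposition of $\sigma$. The forms $g\circ U$ with $U\in\mathcal U$ span $H_{n,D'/2}$, because $\mathcal U$ is Zariski dense and $GL_n(\R)$ acts irreducibly on this space. Choose $U_1,\dots,U_t\in\mathcal U$ such that the $g\circ U_i$ form a basis, and put $s_i=s\circ U_i$. Then $\tau=\sum_is_i\cdot(h_0\circ U_i)=\sum_i\sigma\circ U_i$ has a positive definite Gram matrix, and
\begin{equation}\label{eq:refute}
-\tau=\sum_is_i\cdot(-h)+\sum_is_i\cdot(h-h_0\circ U_i).
\end{equation}
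As $\tau-\delta\|x\|^{D'}$ is sos for small $\delta>0$, any cone $K_{D'}(S)$ that contains $-\tau$ contains $-\|x\|^{D'}$.

If $s=q^2$, then \eqref{eq:refute} shows that $-\tau\in K_{D'}(\{-h\})$. This proves the first claim. For $r=2$ and for $(n,r)=(3,4)$, we can take $s=1$ and $D'=r$.

For $n=3$ and $r\ge6$, we use induction on $r$ and Hilbert's multiplier, so that $D'=2r-4$. Add a small positive multiple of $\|x\|^{r-4}$ to each $s_i$. The $s_i$ become positive definite, the form $\tau=\sum_is_i\cdot(h_0\circ U_i)$ stays interior to the sos cone, and \eqref{eq:refute} still holds. Split on $s_1,\dots,s_t$ in turn, continuing in the positive branch. A branch containing some $-s_i$ is handled by the induction hypothesis. In the last branch, which contains $-h$ and all the $s_i$, adjoin the products $-hs_i$ and apply \eqref{eq:refute}. The number of operations is bounded because $t=\dim H_{3,r-2}$.
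\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(i)]
Let $r$ be the largest even integer that is refutable in degree $d$, and put $\theta(n,d)=(n-1)/r$. By Lemma~\ref{lem:refute}, we have $r\ge2$ always, $r\ge d/2+1$ if $n=3$, and $r\to\infty$ as $d\to\infty$. It remains to build a proof with $O(\kappa^{(n-1)/r})$ operations.

Scale $p$ so that $p_{\min}=1$. By the equivalence of norms, there is a number $B\ge1$ with $B=O(\kappa)$ and $\|p^a\|_1\le B$ for all $a\in\Sph$. Let $m$ be the least positive integer with $m^r\ge6Bn^{r/2}$. Consider a subset $S$ of $\B^m$ and its point $a$ from Lemma~\ref{lem:tree}. Write $p^a=f_0+f_1$, where $f_0$ collects the terms of degree less than $r$. Define $h\in H_{n,r}$ by
\[
h^a=f_0-\tfrac12+2B\|y\|^r .
\]
We have $p^a\ge1$ everywhere, $|f_1|\le B\|y\|^r$ for $\|y\|\le1$, and $|f_0|\le B\|y\|^r$ for $\|y\|\ge1$. Hence $h^a\ge1/2$ everywhere. The component of $h^a$ of degree $r$ is $2B\|y\|^r$, so $h$ is positive definite. Next,
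\[
p^a-h^a=\tfrac12+\big(f_1-2B\|y\|^r\big).
\]
The polynomial in parentheses has $\|\cdot\|_1$-norm at most $3Bn^{r/2}$, and its monomials satisfy $r\le|\gamma|\le d$. Lemma~\ref{lem:cross} with $g=g'=1$ gives $m^{-r}\pm y^\gamma\in Q_m$ for these monomials. By the choice of $m$, we get $p^a-h^a\in Q_m$, and so
\[
p-(a^Tx)^{d-r}h\in K_d(\{c_{a,m}\})\subseteq K_d(S).
\]
Now split $S$ on $h$. The last display gives $p\in K_d(S\cup\{h\})$. With $O(1)$ operations, refine $S\cup\{-h\}$ into subsets $S'$ with $-\|x\|^d\in K_d(S')$. Each of these cones contains $p$, since $p+\lambda\|x\|^d$ is sos for large $\lambda$.

In total we have used $O(m^{n-1})=O(\kappa^{(n-1)/r})$ operations. Each adds at most one subset and two polynomials.
\end{proof}

\subsection{A Lower Bound for Adapted Disjunctions}\label{sec:lower}

We make the proof of Theorem~\ref{thm:no} quantitative, with linear functionals in place of $\chi$. We keep the notation of Section~\ref{sec:curve}.

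\begin{proof}[Proof of Theorem~\ref{thm:count}(ii)]
Let $V_j$ be the space of functions $g\circ\gamma$ with $\deg g\le j$, and fix a norm on $V_d$. Since $\ell\circ\gamma=1$, each element of $V_j$ comes from a form of degree $j$. Let $\mathcal R\subset V_d$ be the set of products $\phi_1\cdots\phi_k$ with $\phi_i\in V_{j_i}$, $0<j_i<d$, and $\sum_ij_i\le d$. By Lemma~\ref{lem:form}(i), every nonzero element of $\mathcal R$ vanishes at $0$ to order at most $\mu-2$.

The elements of $\mathcal R$ of norm one form a compact set, because they are the normalized products of factors of norm one, and such products are never zero. Hence there are $c_1,\rho_0\in(0,1]$ such that each $\phi\in\mathcal R$ satisfies $|\phi^{(i)}|\ge i!\,c_1\|\phi\|$ throughout $[0,\rho_0]$ for some $i\le\mu-2$. Let $s_1,\dots,s_\mu\in[0,\rho_0]$ have pairwise distances at least $\Delta$. The mean value theorem for divided differences, applied to $i+1$ of these points, gives $c_1\|\phi\|\le\Delta^{-i}\sum_l|\phi(s_l)|$. Let $\Lambda(\phi)$ be the Taylor coefficient of $s^\mu$ in $\phi$. As $\Lambda$ is bounded on $V_d$, there is a constant $c_2>0$ such that
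\begin{equation}\label{eq:dd}
\sum_{l=1}^\mu|\phi(s_l)|\ \ge\ \mu\,c_2\,\Delta^{\mu-2}\,|\Lambda(\phi)|\qquad\text{for all }\phi\in\mathcal R .
\end{equation}

Take $p$ from Lemma~\ref{lem:form}, and let $p_\rho=p+\rho^\mu\|x\|^d$ for small $\rho\in(0,\rho_0]$. Then $\kappa(p_\rho)=1+p_{\max}\rho^{-\mu}$. Suppose that $p_\rho$ has a degree-$d$ proof with respect to a noncircular disjunction with $N$ subsets. Put
\[
\Delta=\frac{\rho}{\mu N},\qquad L_s(g)=g(\gamma(s))-c_2\Delta^{\mu-2}\Lambda(g\circ\gamma).
\]
We route each of the $\mu N$ points $s=\Delta,2\Delta,\dots,\rho$ through the refinement. Start at a subset of the initial disjunction whose subregion contains $\gamma(s)$. At a split on $h$, choose a sign with $L_s(\pm h)\ge0$ if $\deg h=d$, and a sign with $\pm h(\gamma(s))\ge0$ otherwise. Some final subset $S$ receives $\mu$ points $s_1,\dots,s_\mu$. Let $L=\sum_lL_{s_l}$.

We claim that $L$ is nonnegative on $K_d(S)$. Call the members of the initial subset and the polynomials $\pm h$ chosen on the way to $S$ \emph{atoms}. Every member of $S$ is a product of atoms. Consider a nonzero term $g^2q$ of degree at most $d$, with $q\in S\cup\{1\}$. If $q$ involves an atom of degree $d$, the term is a positive multiple of that atom, and each $L_{s_l}$ is nonnegative on it. Otherwise all its factors have degree less than $d$. Its restriction to $\gamma$ then lies in $\mathcal R$ and is nonnegative at every $s_l$, so \eqref{eq:dd} gives $L(g^2q)\ge0$. This proves the claim.

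Thus $L(p_\rho)\ge0$. On $[0,\rho]$ we have $p_\rho\circ\gamma=O(\rho^\mu)$, while $\Lambda(p_\rho\circ\gamma)\to a_0>0$ as $\rho\to0$. It follows that $\Delta^{\mu-2}=O(\rho^\mu)$. For some positive constants $c_3$ and $c_4$, this gives
\[
N\ \ge\ c_3\,\rho^{-2/(\mu-2)}\ \ge\ c_4\,\kappa(p_\rho)^{2/\mu^2}.
\]
Every sufficiently large $\kappa$ is of the form $\kappa(p_\rho)$, and $\mu\le4d$. Smaller values of $\kappa$ are covered by decreasing the constant.
\end{proof}

\subsection{A Lower Bound for Disjunctions Fixed in Advance}\label{sec:fixed}

The last result uses the familiar device of shrinking a nonnegative polynomial that is not sos toward a point; compare~\cite{Scheiderer00,GN}.

\begin{theorem}\label{thm:fixed}
Suppose that $(n,d)$ is not one of Hilbert's cases. Let $\D$ be any algebraic disjunction with respect to which every positive definite $p\in H_{n,d}$ with $\kappa(p)\le\kappa$ has a degree-$d$ proof. If $\D$ involves at most $N\ge1$ distinct polynomials, then $N\ge c\,\kappa^{1/6}$ for some $c=c(n,d)>0$.
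\end{theorem}

\begin{proof}
By Hilbert's theorem, there is a nonnegative polynomial $\varphi$ in $n-1$ variables, of degree at most $\min\{d,6\}$, that is not sos. Separate it from the sos cone and add a small multiple of a Gaussian integral. We get a linear functional $L$ on polynomials of degree at most $d$ such that $L(\varphi)<0$ and $L(g^2)>0$ for all nonzero $g$ of degree at most $d/2$. By the equivalence of norms, there is an $\eta\in(0,1]$ such that $L(qg^2)\ge0$ whenever $\deg(qg^2)\le d$ and all coefficients of $q-1$ are at most $\eta$ in absolute value.

Set $x=(1,y)$, and consider the polynomials $q$ of $\D$ of degree at most $d$ as polynomials in $y$. The others cannot appear in a degree-$d$ proof. For a univariate polynomial $\psi$ of degree at most $d$, the inequality $\delta|\psi'|>|\psi|$ can hold only within distance $d\delta$ of a complex root, hence on a set of measure at most $2d^2\delta$. Apply this, along lines parallel to the axes, to all the $q$ and all their partial derivatives. For $\delta=c_1/N$ with a small constant $c_1\in(0,1]$, the exceptional sets do not cover $[0,1]^{n-1}$. So there is a point $b$ in this cube with
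\[
\delta^{|\alpha|}\,|\partial^\alpha q(b)|\le|q(b)|\qquad\text{for all $q$ and all }\alpha .
\]
Let $t=\eta\delta$, and let $S$ be a subset whose subregion contains $(1,b)$. For each such $q$ in $S$, the polynomial $u\mapsto q(b+tu)$ is either zero or a positive multiple of a polynomial whose coefficients are within $\eta$ of those of $1$. Hence the functional $L'(g)=L\big(g(1,b+tu)\big)$ is nonnegative on $K_d(S)$.

Define $p\in H_{n,d}$ by
\[
p(1,y)=t^6\varphi\big((y-b)/t\big)+c_2\,t^6(1+\|y\|^2)^{d/2}.
\]
Then $L'(p)=t^6\big(L(\varphi)+O(c_2)\big)$, which is negative for a small constant $c_2>0$. So $p\notin K_d(S)$, and therefore $\kappa(p)>\kappa$. The coefficients of $p$ are $O(1)$ and $p_{\min}\ge c_2t^6$. We conclude that $\kappa<\kappa(p)=O(t^{-6})=O(N^6)$.
\end{proof}

\begin{remark}
When $\theta(n,d)<1/6$, the adapted disjunctions of Theorem~\ref{thm:count} involve fewer polynomials than every disjunction fixed in advance, by a power of $\kappa$. This happens for ternary forms when $d\ge24$, and for each $n\ge4$ when $d$ is large enough. For $n\ge4$ our threshold on $d$ comes from the degree bound of~\cite{LPR} and is enormous. Any better bound in Artin's theorem improves it through Lemma~\ref{lem:refute}.
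\end{remark}

\section{Conclusions and Future Directions}\label{sec:end}

We determined which forms a fixed family of quadratic disjunctions certifies in their own degree, and showed that the resulting hierarchy is exact at a finite level for almost every form. We also showed that, outside Hilbert's cases, case splitting cannot certify every nonnegative form, and that the number of identities needed for positive definite forms lies between two positive powers of the condition number.

Two problems remain. The first is to find a local criterion, in the style of Theorem~\ref{thm:main}, for the existence of a branching proof. It must accept the zeros of Theorem~\ref{thm:ordinary} and reject the zero of Lemma~\ref{lem:form}. The second is to find the true exponent of $N_{n,d}(\kappa)$. For ternary forms of degree $d\ge6$, Theorem~\ref{thm:count} places it between $1/(8d^2)$ and $4/(d+2)$. What is its order as $d$ grows?

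\end{document}
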